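\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Traj}{\mathsf{Traj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approximate Reduction of Interleavings:\\ A Small Model Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove a small model theorem for $n$ asynchronous processes that interact through a shared state in Euclidean space. The processes may all be different, and may have arbitrary guards and private states. We assume that each process uses at most $M$ actions, that an action of weight $w$ moves the state by at most $w$ and is $e^{Lw}$-Lipschitz, and that the weights along any execution are bounded by per-process budgets summing to one. No commutation is assumed. For fixed $L$ and $M$ and a given initial state, a random sample of $\tilde O(\eta^{-4})$ processes, with their actions repeated, has with high probability the same trajectories as the whole system under all schedules, up to error $\eta$ in the states and the guards. Moreover, $\exp(\tilde O(\eta^{-2}))$ executions cover all trajectories within $\eta$. Neither bound depends on $n$, the dimension, or the number of steps. The exponent $4$ is optimal among subsystems, the exponent $2$ is optimal among covers, and the small model theorem is false for the maximum norm. We derive a verification algorithm for robust temporal properties, and a small model for unbounded time when the system runs in contracting cycles on a bounded domain.
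\end{abstract}

\section{Introduction}

When $n$ processes act on shared data without synchronizing, a verifier must account for every order of their actions. There are already $n!$ orders if each process acts once. Partial order reduction~\cite{god} explores one representative among orders that differ by swaps of commuting actions. Fan, Huang and Mitra~\cite{fhm} carried this idea over to numerical data. They allow swaps of \emph{$\varepsilon$-independent} actions, whose two orders give results at most $\varepsilon$ apart, and they enlarge each representative execution by a radius that covers the accumulated error.

Two difficulties remain. First, precision is obtained by giving up the reduction. For $n$ mutually independent nonexpansive actions the radius is $\varepsilon n(n-1)/2$. Lowering $\varepsilon$ removes pairs from the independence relation, and in the limit the method can enumerate all executions. Second, a representative approximates only the last state of the executions that it stands for, whereas guards and temporal properties depend on intermediate states. Behind both difficulties lies a basic question. How much of a system has to be explored in order to know, within a given error $\eta$, everything that it can do?

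We answer this question, up to logarithmic factors, for processes that interact through a shared Euclidean state. Our setup has three assumptions: (i) an action of weight $w$ moves the state by at most $w$ and is $e^{Lw}$-Lipschitz; (ii) each process uses at most $M$ actions and has a weight budget, and the budgets sum to at most one; (iii) the initial set has bounded metric entropy, as a single state does. Thus $\eta$ is measured relative to the total distance that the processes can move the state. Actions may be nonlinear and nonsmooth, and we assume neither independence nor any similarity between processes.

Our main result (Theorem~\ref{thm:main}) is that almost all processes can be deleted. Keep each process with probability roughly proportional to its budget, and compensate by repeating its actions. A sample of $\tilde O(\eta^{-4})$ processes suffices for each of the two systems to simulate \emph{every} execution of the other, with error $\eta$ along the whole trajectory and with guards relaxed by $\eta$. Here $\tilde O$ hides logarithms and the constants in (i)--(iii). The sample size does not depend on $n$, on the dimension $d$, or on the number of steps. It follows that $\exp(\tilde O(\eta^{-2}))$ executions cover all others (Corollary~\ref{cor:cover}). It also follows that robust temporal properties can be checked on a set of executions whose size is independent of $n$ and $d$ (Theorem~\ref{thm:verify}). For contracting cyclic systems on a bounded domain, one sample works for all time (Theorem~\ref{thm:cyclic}). The exponents $4$ and $2$ are both optimal, the former among subsystems (Theorem~\ref{thm:lower}).

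A law of large numbers would treat one schedule fixed in advance. The difficulty is that the scheduler sees the sample and can exploit its accidents. We must show that whatever it achieves in this way is also achievable in the full system, and this requires constructing a schedule for the deleted processes. We replace pairwise independence by an error bound that is \emph{linear} in the numbers of actions executed. The missing schedule then comes from the minimax theorem.

The result complements~\cite{fhm} and does not contain it. It is informative for shared or aggregate quantities, to which many processes each contribute a little. It gives nothing new for large, nearly commuting steps whose total length far exceeds the size of the reach set.

\paragraph{Related work.}
Exact partial order methods are described in~\cite{god}, and limits on how close to optimal they can be are proved in~\cite{hlw}. Cutoff theorems reduce many processes to a few when all are copies of a fixed set of templates~\cite{ek}. Johnson and Mitra~\cite{jm} prove such a theorem for networks of rectangular hybrid automata. Our cutoff is approximate and needs no templates. Our notions of approximation follow approximate simulation~\cite{gp}, robust temporal logic~\cite{fp} and $\delta$-complete decision procedures~\cite{gac}. Bounding the number of context switches goes back to~\cite{qr}.

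Agents are subsampled in mean-field control and learning~\cite{bbk,akq,ahlw}, and heterogeneous games are approximated by grouping similar players in~\cite{ch}. These works approximate values or equilibria of synchronous stochastic models. We approximate the set of all trajectories under an adversarial scheduler. The closest combinatorial analogue is that a sample of $\tilde O(\eta^{-4})$ variables determines the value of a dense constraint satisfaction problem~\cite{avkk}. We know of no earlier cutoff for heterogeneous guarded systems that is independent of both $n$ and $d$.

Several of our tools have well-known origins. Lemma~\ref{lem:phi} is a Lipschitz variant of Krauss's representation of monotone operators by saddle functions~\cite{krauss}. Lemma~\ref{lem:sparse} combines Maurey's sampling argument~\cite{pisier} with the analysis of randomized incremental methods~\cite{nb}. Lemma~\ref{lem:chain} uses standard ideas on chaining~\cite{blm} and on the entropy of convex hulls~\cite{ckp}. Repeated random halving is used as in~\cite{tal}.

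\section{Preliminaries}

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm on $\R^d$, and $[m]=\{1,\dots,m\}$. For a set $Y$ with a metric, $N(Y,\gamma)$ is the least size of a $\gamma$-net consisting of points of $Y$. A cover by balls of radius $\gamma$ with arbitrary centers yields a $2\gamma$-net of at most the same size. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants. We fix $L\ge1$ and write $X\lesssim Y$ for $X\le e^{CL}Y$.

\subsection{Systems of processes}

\begin{definition}
A \emph{system} $S$ consists of a domain $\Omega\subseteq\R^d$, a nonempty initial set $\Theta\subseteq\Omega$, and $n$ processes. An \emph{action} is a map $a:\Omega\to\Omega$ together with a \emph{weight} $w_a>0$. A \emph{command} is a pair $(G,a)$ of a nonempty closed \emph{guard} $G\subseteq\Omega$ and an action. A \emph{process} is a prefix-closed set of finite sequences of commands, called its \emph{paths}, that includes the empty path.
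\end{definition}
The paths can be generated by any nondeterministic automaton, even one with infinitely many private states. A process reads the shared state by branching over commands with different guards. Processes that synchronize directly can be merged into one.

\begin{assumption}\label{as}
\begin{enumerate}
\item[(i)] For every action $a$ and all $x,y\in\Omega$,
\[|a(x)-x|\le w_a,\qquad |a(x)-a(y)|\le e^{Lw_a}|x-y|.\]
\item[(ii)] Process $i$ uses at most $M$ actions. It has a \emph{budget} $\omega_i>0$ that bounds the sum of the weights on each of its paths.
\item[(iii)] For some $h\ge0$, $\ln N(\Theta,\gamma)\le h\gamma^{-2}\ln(3/\gamma)$ for all $0<\gamma\le1$.
\end{enumerate}
\end{assumption}
All systems below satisfy this assumption. The \emph{weight of $S$} is $\sum_i\omega_i$. In the terms of~\cite{fhm}, part (i) says that $r\mapsto e^{Lw_a}r$ is a discrepancy function for $a$. In part (iii) we can take $h=\ln|\Theta|$ for finite $\Theta$, and $h=k$ for a unit ball in a $k$-dimensional subspace.

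\paragraph{Executions and trajectories.}
A \emph{trace} is a sequence of actions $u=a_1\cdots a_T$. Its weight is $\sum_tw_{a_t}$, and $u(x)$ is the result of applying $a_1,\dots,a_T$ to $x$ in this order. A \emph{$\delta$-execution} consists of $x_0\in\Theta$ and an interleaving $(G_1,a_1),\dots,(G_T,a_T)$ of one path from each process, such that
\[x_t=a_t(x_{t-1})\quad\text{and}\quad\dist(x_{t-1},G_t)\le\delta\qquad(t\in[T]).\]
Its \emph{trajectory} is $(x_0,\dots,x_T)$, and $\Traj_\delta(S)$ is the set of these trajectories. The ordinary executions are the $0$-executions. A \emph{pass} schedules the processes once each in index order, and lets each run zero or more commands.

We compare trajectories by the discrete Fr\'echet distance $d_F$. Thus $d_F(\xi,\xi')\le\eta$ if, by repeating entries, $\xi$ and $\xi'$ can be made equally long and entrywise $\eta$-close. This distance satisfies the triangle inequality, and it bounds the distance between last states. We write $\mathcal T\sqsubseteq_\eta\mathcal T'$ if every $\xi\in\mathcal T$ is within $d_F$-distance $\eta$ of some $\xi'\in\mathcal T'$ with the same first state.

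\begin{example}[Asynchronous agreement]\label{ex:agree}
Process $i$ has a closed convex set $K_i\subseteq\R^d$ and one unguarded action $a_i$. The action moves $x$ a distance $1/(2n)$ toward its projection on $K_i$, stopping if it gets there. This is a proximal map, so it is nonexpansive. Each process acts once. If $d=1$, $K_1=\{0\}$ and $K_2=\{1\}$, the two orders of $a_1,a_2$ differ by $1/(2n)$ at $x=0$. So treating all actions as independent gives a radius of at least $(n-1)/4$ in~\cite{fhm}, although the state moves by at most $1/2$.
\end{example}

\subsection{Subsystems}

\begin{definition}
For nonnegative integers $r=(r_1,\dots,r_n)$, the \emph{subsystem} $S[r]$ is obtained by deleting the processes with $r_i=0$, and replacing each command $(G,a)$ of every other process $i$ by $(G,a^{r_i})$.
\end{definition}
The $r_i$-fold iterate $a^{r_i}$ has weight $r_iw_a$, and the new budget is $r_i\omega_i$. So $S[r]$ satisfies Assumption~\ref{as} with the same $L$, $M$ and $h$.

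\section{Reordered actions and neighboring executions}

Call an action \emph{small} if $Lw_a\le1$. For a small action, the displacement $f=a-\mathrm{id}$ satisfies
\begin{equation}\label{eq:one}
\ip{f(x)-f(y)}{x-y}\le(e^{Lw_a}-1)|x-y|^2\le2Lw_a|x-y|^2.
\end{equation}
The Lipschitz constant of $f/w_a$ can be as large as $1/w_a$, as Example~\ref{ex:agree} shows. Nevertheless, the effect of $a$ on the distance between two states is controlled by a function with a bounded Lipschitz constant.

\begin{lemma}\label{lem:phi}
For each small action $a$ there is a function $\varphi_a:\Omega^2\to\R$ that is $11L$-Lipschitz in each argument, such that whenever $|x-y|\le2$,
\[\ip{f(x)}{x-y}\le w_a\varphi_a(x,y)\le\ip{f(y)}{x-y}+2Lw_a|x-y|^2.\]
In particular, $|\varphi_a(x,y)|\le3L|x-y|$ whenever $|x-y|\le1$.
\end{lemma}
\begin{proof}
Let $p(x,y)$ and $q(x,y)$ be the left and right sides divided by $w_a$. Call $(x,y)$ \emph{close} if $|x-y|\le2$. Take close pairs $(x,y)$ and $(x',y')$, and let $D=|x-x'|+|y-y'|$. We claim that $p(x,y)\le q(x',y')+11LD$. For $D\ge1$ this holds because $p\le2$ and $q\ge-2$ on close pairs. For $D<1$, we use $|f|\le w_a$ and~\eqref{eq:one} to get
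\begin{align*}
p(x,y)&\le\ip{f(x)}{x-y'}/w_a+|y-y'|\\
&\le\ip{f(y')}{x-y'}/w_a+2L|x-y'|^2+|y-y'|\\
&\le\ip{f(y')}{x'-y'}/w_a+2L(|x'-y'|+D)^2+D\;\le\;q(x',y')+11LD.
\end{align*}
Define $\varphi_a(x,y)$ as the infimum of $q(x',y')+11L(|x-x'|+|y-y'|)$ over close pairs $(x',y')$. This function has the stated Lipschitz constant. On close pairs it is at most $q$ by definition, and at least $p$ by the claim.\qed
\end{proof}

For a trace $u=a_1\cdots a_T$ of small actions, put $\Phi_{x,y}(u)=\sum_tw_{a_t}\varphi_{a_t}(x,y)$. This quantity does not depend on the order of the actions.

\begin{lemma}\label{lem:block}
Let $u,v$ be traces of small actions with weights $U,V\le1$, and let $|x-y|\le1$. Then
\[|u(x)-v(y)|^2\le(1+4LV)|x-y|^2+2\big(\Phi_{x,y}(u)-\Phi_{x,y}(v)\big)+37L(U+V)^2.\]
\end{lemma}
\begin{proof}
An action $a$ of $u$ is applied at a state $x'$ with $|x'-x|\le U$. By Lemma~\ref{lem:phi},
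\[\ip{f(x')}{x-y}\le w_a\varphi_a(x',y)+w_aU\le w_a\varphi_a(x,y)+12Lw_aU.\]
An action $a$ of $v$ is applied at a state $y'$ with $|y'-y|\le V$. Since $|x-y'|^2\le|x-y|^2+3V$,
\begin{align*}
\ip{f(y')}{x-y}&\ge w_a\varphi_a(x,y')-2Lw_a|x-y'|^2-w_aV\\
&\ge w_a\varphi_a(x,y)-2Lw_a|x-y|^2-18Lw_aV.
\end{align*}
Put $g=(u(x)-x)-(v(y)-y)$. Summing these inequalities over the actions bounds $\ip{g}{x-y}$, and $|g|\le U+V$. Now expand $|x-y+g|^2$.\qed
\end{proof}
If $v$ is a permutation of $u$, the middle term vanishes. The remaining error is then added to the \emph{squared} distance, whether or not the actions nearly commute.

\section{Effect of sampling on traces}

We first sample the actions of one trace, which bounds the number of essentially different trajectories. We then use that bound to sample processes, simultaneously for all schedules.

\subsection{Sampling the actions of a trace}

\begin{lemma}\label{lem:sparse}
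There is $\kappa_1=e^{CL}$ such that the following holds for $0<\gamma\le1/\kappa_1$. Let $a_1\cdots a_T$ have weight at most $4$, let $y_t=a_t(y_{t-1})$, and let $z_0\in\Omega$ satisfy $|z_0-y_0|\le\gamma$. Put $r_t=\lceil\gamma^2/w_{a_t}\rceil$. There is $I\subseteq[T]$ with $|I|\le16/\gamma^2$ such that the states
\[z_t=a_t^{r_t}(z_{t-1})\ \ (t\in I),\qquad z_t=z_{t-1}\ \ (t\notin I)\]
satisfy $|z_t-y_t|\le\kappa_1\gamma$ for all $t$.
\end{lemma}
\begin{proof}
Put each $t$ in $I$ independently with probability $1/r_t$. Let $D_t=|z_t-y_t|^2$ and $w=w_{a_t}$, and condition on a past with $D_{t-1}\le1$. If $r_t=1$, then $D_t\le e^{2Lw}D_{t-1}$. Otherwise $r_tw\le2\gamma^2$, and Lemma~\ref{lem:block} applies with $v=a_t$ and with $u$ either empty or $r_t$ copies of $a_t$. The middle term has mean zero, and $\E(U+V)^2\le4r_tw^2\le8\gamma^2w$. In both cases, for an absolute constant $C_1$,
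\[\E[D_t+\gamma^2]\le e^{C_1Lw}(D_{t-1}+\gamma^2).\]
Hence $(D_t+\gamma^2)\exp(-C_1L\sum_{j\le t}w_{a_j})$, stopped when $D_t$ first exceeds $1$, is a nonnegative supermartingale. It starts at most at $2\gamma^2$, so with probability at least $3/4$ it never exceeds $8\gamma^2$. On this event $D_t\le8e^{4C_1L}\gamma^2\le\kappa_1^2\gamma^2\le1$, and the process is never stopped. Finally $\E|I|\le4/\gamma^2$, so $|I|\le16/\gamma^2$ with probability at least $3/4$.\qed
\end{proof}

Fix a finite set $A$ of actions. Let $\mathcal X$ be the set of trajectories from $\Theta$ of all traces over $A$ of weight at most $4$, with the distance $d_F$. Let $\Y_m$ be the set of sequences $(y_0,\dots,y_m)$ with $y_0\in\Theta$ and $y_j=u_j(y_{j-1})$, where the traces $u_j$ over $A$ have total weight at most $4$. We give $\Y_m$ the distance $\max_j|y_j-y_j'|$.

\begin{proposition}\label{prop:entropy}
For $0<\gamma\le1$, both $\ln N(\mathcal X,\gamma)$ (with $m=1$) and $\ln N(\Y_m,\gamma)$ are
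\[\lesssim\gamma^{-2}\big(h\ln(3/\gamma)+\ln(2+m|A|)\big).\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:sparse} at scale $\gamma'=\gamma/(2\kappa_1)$, with $z_0$ in a $\gamma'$-net of $\Theta$. Up to repeated entries, $(z_t)$ is determined by $z_0$ and the list of actions $a_t$, $t\in I$. For $\Y_m$, record with each listed action the index $j$ of the trace $u_j$ that contains it. There are at most $(1+m|A|)^{16/\gamma'^2}$ lists. This gives a cover by balls of radius $\gamma/2$.\qed
\end{proof}

\subsection{Deleting half of the light processes}

We need the following concentration estimate, which is proved in the Appendix. The space $\R^\nu$ carries the maximum norm.

\begin{lemma}\label{lem:chain}
Let $0<\theta\le1/16$, $\lambda\ge\ln(1/\theta)$, $\ln(2\nu)=O(\lambda)$, $0<b\le1$ and $H\ge1$. Suppose that $0\in\Psi\subseteq[-b,b]^\nu$, and that $\ln N(\Psi,\gamma)\le H/\gamma^2$ for $\sqrt\theta/16\le\gamma\le1$. Let $Z_i$ be independent random functions on $\conv\Psi$, each with finitely many possible values. Suppose that $\E Z_i=0$, that $Z_i(0)=0$, and that $Z_i$ is $4\omega_i$-Lipschitz, where $\omega_i\le\theta$ and $\sum_i\omega_i\le2$. Then for $t\ge1$, with probability at least $1-e^{-t}$,
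\[\sup_{\psi\in\conv\Psi}\Big|\sum_iZ_i(\psi)\Big|\le C\sqrt\theta\,\big(\lambda^3\sqrt H+b\sqrt t\big).\]
\end{lemma}

The next lemma is the main step. Let $0<\theta\le1/16$, and let $S$ have weight at most $2$ and all budgets above $\theta/2$. Call process $i$ \emph{light} if $\omega_i\le\theta$, and \emph{heavy} otherwise. Choose independent uniform signs $\sigma_i$. Let $S^\sigma=S[r]$, where $r_i=1+\sigma_i$ for light $i$ and $r_i=1$ for heavy $i$. Put
\[\lambda=\ln(M/\theta),\qquad\tau=\big((1+h)\theta\lambda^7\big)^{1/4}.\]

\begin{lemma}\label{lem:half}
There is $\kappa=e^{CL}$ such that if $\kappa\tau\le1$, then with probability at least $1-e^{-1/\sqrt\theta}$, for all $\delta\in[0,2]$,
\[\Traj_\delta(S)\sqsubseteq_{\kappa\tau}\Traj_{\delta+\kappa\tau}(S^\sigma),\qquad\Traj_\delta(S^\sigma)\sqsubseteq_{\kappa\tau}\Traj_{\delta+\kappa\tau}(S).\]
In both directions, the simulating execution can be taken to consist of at most $12/\sqrt\theta$ passes.
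\end{lemma}
\begin{proof}
Let $A$ be the set of actions of $S$, so $|A|\le4M/\theta$. We regard the executions of both systems as traces over $A$, reading $a^2$ as two letters. These traces have weight at most $4$. Put $m=\lceil4/\tau^2\rceil+1\le6/\tau^2\le6/\sqrt\theta$, so that $\ln(2+m|A|)=O(\lambda)$.

We use a radius $\rho\in[\tau,1/(3L)]$, which will be set to $e^{CL}\tau$ in Step~6. No implied constant depends on $\rho$. Taking $\kappa$ large ensures that every quantity shown to be $\lesssim\tau$ is at most $1$, and that $\tau\le1/(2L)$. Sums over $i$ range over the light processes.

\smallskip\noindent\textbf{Step 1: plans.}
Fix a $\tau$-net of $\Y_m$. A \emph{sketch} is a pair $\zeta=(z,\bar\delta)$, where $z$ is in the net and $\bar\delta\le2+3\tau$ is a nonnegative multiple of $\tau$. By Proposition~\ref{prop:entropy}, the logarithm of the number of sketches is $\lesssim(1+h)\lambda/\tau^2$.

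A \emph{$\zeta$-plan} of a light process $i$ is one of its paths in $S$, cut into $m$ consecutive and possibly empty pieces, such that every guard $G$ in piece $j$ satisfies $\dist(z_{j-1},G)\le\bar\delta$. Its \emph{profile} $\pi\in\R^{A\times[m]}$ records in $\pi(a,j)$ the total weight of the occurrences of $a$ in piece $j$. The set $B_i(\zeta)$ of profiles is finite and contains $0$, and its members satisfy $\|\pi\|_1\le\omega_i$. Hence
\[g_i^\zeta(\psi)=\min_{\pi\in B_i(\zeta)}\ip\pi\psi\]
is $\omega_i$-Lipschitz for the maximum norm and vanishes at $0$.

\smallskip\noindent\textbf{Step 2: tests.}
Set $\varphi_a=0$ for actions that are not small. Let $\Psi\subseteq\R^{A\times[m]}$ consist of the following vectors.
\begin{enumerate}
\item[(a)] For each $J\subseteq[m]$, the vector $\psi(a,j)=\rho\,\mathbf 1[j\in J]$.
\item[(b)] For each $l\in[m]$ and $x,y\in\Y_m$ with $|x_{j-1}-y_{j-1}|\le\rho$ for all $j\le l$, the vector $\psi(a,j)=\mathbf 1[j\le l]\,\varphi_a(x_{j-1},y_{j-1})$.
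\end{enumerate}
All entries are bounded by $b=3L\rho$. The $2^m$ tests of type (a) lie within $\rho$ of $0$, so their log-covering number is at most $m\rho^2/\gamma^2$. For each $l$, the tests of type (b) form a $22L$-Lipschitz image of a subset of $\Y_m^2$. By Proposition~\ref{prop:entropy}, Lemma~\ref{lem:chain} therefore applies with $H\lesssim(1+h)\lambda+(\rho/\tau)^2$. The definition of $\tau$ gives $\sqrt\theta\lambda^3\sqrt H\lesssim\tau^2+\rho\tau\le2\rho\tau$.

For each sketch, apply that lemma to $Z_i=\sigma_ig_i^\zeta$, with $t$ equal to $\theta^{-1/2}$ plus the logarithm of the number of sketches. Then $\theta t\lesssim\tau^2$. By a union bound, with probability at least $1-e^{-1/\sqrt\theta}$,
\begin{equation}\label{eq:signs}
\Big|\sum_i\sigma_ig_i^\zeta(\psi)\Big|\lesssim\rho\tau\qquad\text{for all sketches $\zeta$ and all $\psi\in\conv\Psi$.}
\end{equation}
Fix signs satisfying~\eqref{eq:signs}. Call one of $S,S^\sigma$ the \emph{source} and the other the \emph{target}. Let $\mu_i,\mu_i'\in\{0,1,2\}$ be the multiplicities of process $i$ in the source and the target. Then $\mu'-\mu$ equals $\sigma$ or $-\sigma$.

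\smallskip\noindent\textbf{Step 3: phases.}
Take a $\delta$-execution of the source. Read its commands in order, and close the current \emph{phase} as soon as its weight exceeds $\tau^2$. After adding empty phases there are exactly $m$ phases. Call a command \emph{big} if its weight exceeds $\tau^2$. Only heavy processes have big commands, since $2\theta\le\tau^2$. Phase $j$ consists of a block $v_j$ of weight $V_j\le2\tau^2$ with no big command, followed by at most one big command. Let $c_j$ be the weight of that command, or $0$ if there is none. The actions in the blocks are small.

Let $y_0$ be the initial state and $y_j$ the state after phase $j$, so $y\in\Y_m$. Choose a sketch $\zeta=(z,\bar\delta)$ with $z$ within $\tau$ of $y$ and $\delta+2\tau\le\bar\delta\le\delta+3\tau$. Every guard in $v_j$ is evaluated within $V_j\le\tau$ of $y_{j-1}$. So the execution gives each light process a $\zeta$-plan, with some profile $\pi_i\in B_i(\zeta)$. We take $\pi_i=0$ if $\mu_i=0$.

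\smallskip\noindent\textbf{Step 4: plans for the target.}
For each $\psi\in\conv\Psi$, inequality~\eqref{eq:signs} gives
\[\min_{\bar\pi_i\in\conv B_i(\zeta)}\sum_i\ip{\mu_i'\bar\pi_i-\mu_i\pi_i}\psi\le\sum_i(\mu_i'-\mu_i)g_i^\zeta(\psi)\lesssim\rho\tau.\]
The objective is affine in $(\bar\pi_i)$ and in $\psi$, both domains are convex, and the first is compact. By the minimax theorem, a single choice of $(\bar\pi_i)$ satisfies this bound for all $\psi$. Draw independent $\pi_i'\in B_i(\zeta)$ with means $\bar\pi_i$. Apply Lemma~\ref{lem:chain} to $Z_i(\psi)=\mu_i'\ip{\pi_i'-\bar\pi_i}\psi$ with $t=1$. Some outcome then satisfies
\begin{equation}\label{eq:match}
\sum_i\ip{\mu_i'\pi_i'-\mu_i\pi_i}\psi\lesssim\rho\tau\qquad\text{for all }\psi\in\Psi.
\end{equation}
Fix a $\zeta$-plan with profile $\pi_i'$ for each light process.

\smallskip\noindent\textbf{Step 5: the target execution.}
Start from $x_0=y_0$. Phase $j$ begins with a pass $u_j$. In this pass each light process of the target runs piece $j$ of its plan, and each heavy process runs the commands that it ran in $v_j$. The phase ends with the big command of the source's phase $j$, if there is one. This interleaves one path from each process of the target in at most $2m$ passes. We check the guards at the end.

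Let $x_j$ be the state after phase $j$, so $x\in\Y_m$, and let $U_j$ be the weight of $u_j$. The heavy processes contribute equally to $u_j$ and $v_j$. So~\eqref{eq:match}, for the test of type (a) with $J=\{j:U_j>V_j\}$, gives $\sum_j(U_j-V_j)_+\lesssim\tau$. Consequently $U_j\lesssim\tau$, and
\begin{equation}\label{eq:squares}
\sum_j(U_j+V_j)^2\le8\sum_jV_j^2+2\Big(\sum_j(U_j-V_j)_+\Big)^2\lesssim\tau^2.
\end{equation}

\smallskip\noindent\textbf{Step 6: the executions stay close.}
We prove $|x_k-y_k|\le\rho$ by induction on $k$. Suppose that it holds for all indices below $k$. For $j\le k$ put
\begin{gather*}
D_j=|x_j-y_j|^2,\qquad D_j'=|u_j(x_{j-1})-v_j(y_{j-1})|^2,\\
E_j=\Phi_{x_{j-1},y_{j-1}}(u_j)-\Phi_{x_{j-1},y_{j-1}}(v_j).
\end{gather*}
Lemma~\ref{lem:block} and Assumption~\ref{as}(i) give
\[D_j'\le(1+4LV_j)D_{j-1}+2E_j+37L(U_j+V_j)^2,\qquad D_j\le e^{2Lc_j}D_j'.\]
For each $l\le k$, the triple $(l,x,y)$ defines a test of type (b). The heavy processes cancel in $E_j$, so~\eqref{eq:match} says that $\sum_{j\le l}E_j\lesssim\rho\tau$.

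Now sum the recurrences, using~\eqref{eq:squares} and $D_0=0$. Each term of the sequence $D_0,D_1',D_1,\dots,D_k',D_k$ is at most some $B\lesssim\rho\tau$ plus a weighted sum of the earlier terms. In that sum $D_{j-1}$ has coefficient $4LV_j$, and $D_j'$ has coefficient $e^{2Lc_j}-1$. The discrete Gr\"onwall inequality yields
\[D_k\le B\prod_j(1+4LV_j)e^{2Lc_j}\le Be^{16L}\le\kappa_0\rho\tau,\]
where $\kappa_0=e^{CL}$ does not depend on $\rho$. The choice $\rho=\kappa_0\tau$ completes the induction.

Every state visited along $u_j$ is within $\rho+U_j+V_j\lesssim\tau$ of every state visited along $v_j$, endpoints included. The big commands lead to the pair $x_j,y_j$. Hence the two trajectories are at Fr\'echet distance $\lesssim\tau$. For the same reason, each guard of a heavy process is met within $\delta+\rho+U_j+V_j$. A guard of a light process in phase $j$ is met within $U_j+\rho+\tau+\bar\delta$, by the definition of a plan. Both bounds are at most $\delta+\kappa\tau$.\qed
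\end{proof}

\section{Reachability with a small model}

For an integer $s\ge16$, define the random subsystem $\mathit{Sample}(S,s)$ as follows. Let $r_i$ be the least of $1,2,4,\dots$ with $r_i\omega_i>1/s$. Independently for each $i$, keep process $i$ with probability $1/r_i$ and give it multiplicity $r_i$; otherwise delete it. The construction looks only at the budgets.

\begin{theorem}[Small model]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $S$ satisfy Assumption~\ref{as} and have weight at most $1$. Let $0<\eta\le1$, and let $s\ge16$ satisfy
\begin{equation}\label{eq:s}
s\ge e^{CL}(1+h)\,\eta^{-4}\ln^7(Ms).
\end{equation}
With probability at least $1-3e^{-\sqrt s}$, the system $S'=\mathit{Sample}(S,s)$ has weight at most $2$, has fewer than $2s$ processes, and satisfies for all $\delta\in[0,1]$
\[\Traj_\delta(S)\sqsubseteq_\eta\Traj_{\delta+\eta}(S'),\qquad\Traj_\delta(S')\sqsubseteq_\eta\Traj_{\delta+\eta}(S).\]
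In the first inclusion, executions of $S'$ with at most $12\sqrt s$ passes suffice.
\end{theorem}
\begin{proof}
Let $\theta_k=2^{-k}/s$, and choose $K$ such that all budgets exceed $\theta_K/2$. Replace the current system by its random halving at level $\theta_k$, for $k=K,K-1,\dots,0$, with fresh signs each time. After level $k$ all budgets exceed $\theta_k=\theta_{k-1}/2$, as the next level requires. A surviving process is doubled at successive levels until its budget exceeds $1/s$. So the final system has the distribution of $\mathit{Sample}(S,s)$.

Let $\tau_k$ be the value of $\tau$ at level $k$. Since $\ln(M/\theta_k)\le(1+k)\ln(Ms)$, condition~\eqref{eq:s} gives
\[\sum_k\kappa\tau_k\le\kappa\tau_0\sum_{k\ge0}2^{-k/4}(1+k)^{7/4}\le\eta.\]
Suppose that the weight before level $k$ is at most $2$. It changes by $\sum_i\sigma_i\omega_i$, and $\sum_i\omega_i^2\le2\theta_k$ over the light processes. By Hoeffding's inequality, the change exceeds $2\theta_k^{1/4}$ with probability at most $e^{-1/\sqrt{\theta_k}}$. Also $\sum_k2\theta_k^{1/4}\le\sum_k\kappa\tau_k\le1$.

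Thus, except with probability $2\sum_ke^{-1/\sqrt{\theta_k}}\le3e^{-\sqrt s}$, the weight stays at most $2$ and the conclusion of Lemma~\ref{lem:half} holds at every level. Compose its inclusions in each direction. The errors add up to at most $\eta$, and the guard tolerance stays at most $2$. Level $0$ gives the bound on passes. Finally, $S'$ has weight at most $2$ and all its budgets exceed $1/s$, so it has fewer than $2s$ processes.\qed
\end{proof}

\begin{example}
In Example~\ref{ex:agree}, add a coordinate that each action increases by $1/(2n)$, and take all weights and budgets to be $1/n$. Fix an initial state. Let $Z$ and $Z'$ be the total increases available in $S$ and $S'$. The two inclusions give $|Z-Z'|\le\eta$. So an execution that simulates a complete one leaves at most $2\eta$ of its own total unused, and completing it moves $x$ by at most $2\eta$. Hence the set of results of all $n!$ orders is within Hausdorff distance $3\eta$ of the set of results of all orders of $\tilde O(\eta^{-4})$ sampled actions. This holds for arbitrary sets $K_i$ in any dimension.
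\end{example}

\begin{corollary}\label{cor:cover}
If $S$ has weight at most $1$ and $0<\eta\le1$, then
\[\ln N(\Traj_0(S),\eta)\lesssim(1+h)\,\eta^{-2}\ln(3M/\eta).\]
\end{corollary}
\begin{proof}
Take a subsystem given by Theorem~\ref{thm:main} for precision $\eta/4$ and the least admissible $s$. It has at most $2Ms$ actions, and $\ln(Ms)\lesssim(1+h)\ln(3M/\eta)$. Apply Proposition~\ref{prop:entropy} to these actions with $\gamma=\eta/4$. This covers $\Traj_0(S)$ by balls of radius $\eta/2$.\qed
\end{proof}
The points of this net are valid executions of $S$. The corollary asserts that they exist; the algorithm below explores a larger set.

\subsection{Verification of temporal properties}

Let $R$ be a real function on trajectories with $|R(\xi)-R(\xi')|\le d_F(\xi,\xi')$. One example is the least distance of $\xi$ from an unsafe set. Another is the robustness~\cite{fp} of a finite-trace LTL formula without the next operator, with $1$-Lipschitz atomic predicates. Indeed, that value is built from minima, maxima and negations of predicate values, and it is unchanged when entries are repeated.

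\begin{algorithm}[h]
\caption{Checking that $R>0$ on all executions of $S$}\label{alg}
\begin{algorithmic}[1]
\State Choose $s$ satisfying~\eqref{eq:s}; $S'\gets\mathit{Sample}(S,s)$
\If{$S'$ has at least $2s$ processes} \Return \textsc{fail}\EndIf
\For{each $\eta$-execution of $S'$ with at most $12\sqrt s$ passes}
\If{its trajectory $\xi'$ has $R(\xi')\le\eta$} \Return \textsc{not robust}\EndIf
\EndFor
\State \Return \textsc{safe}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Soundness and precision]\label{thm:verify}
Let $S$ and $\eta$ be as in Theorem~\ref{thm:main}. Suppose that $\Theta$ is finite, and that each process has at most $P$ paths, each of length at most $\ell$. Algorithm~\ref{alg} simulates at most $|\Theta|\,\big(P(\ell+1)^{12\sqrt s}\big)^{2s}$ interleavings. With probability at least $1-3e^{-\sqrt s}$ it does not fail, and:
\begin{enumerate}
\item[(i)] if it returns \textsc{safe}, then $R>0$ on $\Traj_0(S)$;
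\item[(ii)] if it returns \textsc{not robust}, then $R(\xi)\le2\eta$ for some $\xi\in\Traj_{2\eta}(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
An interleaving is specified by a path of each process and by the points at which that path is cut into passes. This gives the count. Part (i) follows from the first inclusion of Theorem~\ref{thm:main} with $\delta=0$. Part (ii) follows from the second with $\delta=\eta$.\qed
\end{proof}
The algorithm needs only to evaluate actions, distances to guards, and $R$. The cost of one simulation depends on $n$ and $d$, but the number of simulations does not.

\subsection{Unbounded time}

Many control systems repeat a cycle in which the processes act asynchronously and the plant then evolves. For $F:\Omega\to\Omega$, let $S^F$ be the system that repeatedly runs an execution of $S$ from the current state and then applies $F$. All processes restart at each cycle. The set $\Traj_\delta(S^F)$ contains the trajectories with any number of cycles.

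\begin{theorem}\label{thm:cyclic}
Let $S$ have weight at most $1$, a single initial state, and a domain of diameter at most $D$, where $D\ge1$. Suppose that for some $\beta<1$, the map $x\mapsto F(u(x))$ is $\beta$-Lipschitz for every trace $u$ of weight at most $2$. There is $K=K(L,\beta,D)$ such that the following holds for $0<\eta\le1/2$ and $s\ge16$ with $s\ge K\eta^{-4}\ln^8(Ms)$. With probability at least $1-3e^{-\sqrt s}$, the system $S'=\mathit{Sample}(S,s)$ has fewer than $2s$ processes, and for all $\delta\in[0,1/2]$,
\[\Traj_\delta(S^F)\sqsubseteq_\eta\Traj_{\delta+\eta}(S'^F),\qquad\Traj_\delta(S'^F)\sqsubseteq_\eta\Traj_{\delta+\eta}(S^F).\]
\end{theorem}
\begin{proof}
The constant $K$ may grow from line to line. Let $\Theta^*$ be the set of states in which $S^F$ can begin a cycle when guards are ignored. Put $\beta'=(1+\beta)/2$ and let $\gamma\le D$. Take a $(\gamma/\beta')$-net of $\Theta^*$. From each of its points, Corollary~\ref{cor:cover}, applied without guards, gives a $\gamma(1-\beta/\beta')$-net of the states reachable by $S$. The images of these nets under $F$, together with the initial state, form a $\gamma$-net of $\Theta^*$. Hence
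\[\ln N(\Theta^*,\gamma)\le\ln N(\Theta^*,\gamma/\beta')+K\gamma^{-2}\ln(3MD/\gamma).\]
Iterating until the scale reaches $D$ gives a geometric series. So $\Theta^*$ satisfies Assumption~\ref{as}(iii) with $h=K\ln(3M)$. Apply Theorem~\ref{thm:main} to $S$ with initial set $\Theta^*$ and precision $\eta_0$, where $\eta_0+e^{2L}\Delta=\eta$ and $\Delta=\eta_0/(1-\beta)$.

We simulate cycle by cycle. We maintain that the state $x\in\Theta^*$ of $S^F$ and the state $x'$ of $S'^F$ are within $\Delta$. Replaying an interleaving of weight at most $2$ from $x'$ instead of $x$, or conversely, shifts each of its states by at most $e^{2L}\Delta$. To simulate a cycle of $S$ from $x$, apply the first inclusion and replay the result from $x'$. To simulate a cycle of $S'$ from $x'$, replay it from $x$ and apply the second inclusion. In both cases the Fr\'echet distance and the extra guard tolerance are at most $\eta_0+e^{2L}\Delta=\eta$. After $F$, the two states are within $\beta\Delta+\beta\eta_0\le\Delta$.\qed
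\end{proof}

\section{Optimality of the reduction}

\paragraph{The two exponents.}
The next theorem shows that no choice of processes and multiplicities, however carefully made, improves on random sampling by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $M\ge2$ and $0<\eta<c$, there is a system $S$ with the following properties. It has weight $1$ and one initial state. Each process takes at most one step and has at most $M$ actions, all of which are translations. Moreover:
\begin{enumerate}
\item[(i)] $\ln N(\Traj_0(S),\eta)\ge c\,\eta^{-2}\ln M$;
\item[(ii)] every subsystem with $\Traj_0(S)\sqsubseteq_\eta\Traj_\eta(S[r])\sqsubseteq_\eta\Traj_{2\eta}(S)$ has at least $c\,\eta^{-4}\ln M/\ln(1/\eta)$ processes.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ be the largest power of two with $k\le(16\eta)^{-2}$. The state is $(x,z)\in\R^{k\times M}\times\R$, initially $0$. There are $k$ unguarded \emph{selectors}, each with budget $1/(2k)$. Selector $i$ chooses some $j\in[M]$ and adds $e_{i,j}/(2k)$ to $x$.

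By the Gilbert--Varshamov bound, there is a code $\mathcal C\subseteq[M]^k$ with pairwise Hamming distances at least $k/4$ and $|\mathcal C|\ge M^{k/6}$. For $\alpha\in\mathcal C$ put $x_\alpha=\sum_ie_{i,\alpha_i}/(2k)$. These points are reachable, and their pairwise distances are at least $(8k)^{-1/2}>2\eta$. This proves (i).

Say that a state is \emph{near} $\alpha$ if $|x-x_\alpha|\le2\eta$. In any subsystem, each selector $i$ that has not chosen $\alpha_i$ contributes at least $1/(4k^2)$ to $|x-x_\alpha|^2$. So near $\alpha$ there are at most $16\eta^2k^2\le k/16$ such selectors. Choices are never undone. Hence, over its whole course, an execution is near at most one codeword.

Let $B=\lfloor\ln|\mathcal C|/\ln(2k)\rfloor$, and add $n'=Bk$ \emph{voters}, in $B$ blocks of size $k$. A \emph{pattern} is a vector in $\{\pm1\}^{n'}$ each of whose blocks is a row of a fixed $k\times k$ Hadamard matrix, or the negative of a row. There are $(2k)^B\le|\mathcal C|$ patterns. Fix a map $\alpha\mapsto\chi_\alpha$ from $\mathcal C$ onto the patterns. Voter $v$ has budget $1/(2n')$ and one command. Its guard is that $x=x_\alpha$ for some $\alpha$ with $\chi_\alpha(v)=1$, and its action adds $1/(2n')$ to $z$.

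Let $S[r]$ be as in (ii), and put $Z_r(\alpha)=\sum_{v:\chi_\alpha(v)=1}r_v/(2n')$. Write $Z_1(\alpha)$ for the same sum in $S$. The system $S$ can reach $(x_\alpha,Z_1(\alpha))$. So $S[r]$ has an $\eta$-execution that ends within $\eta$ of this state. That execution is near no other codeword, so only voters with $\chi_\alpha(v)=1$ have acted. Therefore $Z_r(\alpha)\ge Z_1(\alpha)-\eta$.

Extend this execution by all remaining voters of $S[r]$ with $\chi_\alpha(v)=1$. It then ends with $z=Z_r(\alpha)$. The $2\eta$-execution of $S$ that simulates it ends near $\alpha$, so its last value of $z$ is at most $Z_1(\alpha)$. Therefore $Z_r(\alpha)\le Z_1(\alpha)+\eta$.

Apply these two bounds to a pattern $\chi$ and to $-\chi$. They give $\sum_v\chi(v)(r_v-1)\le4n'\eta$ for every pattern. Now consider a block in which $q$ voters are deleted. By orthogonality, some signed Hadamard row has inner product with $(r_v-1)_v$ at least the Euclidean norm of that vector on the block. This norm is at least $\sqrt q\ge q/\sqrt k$. Choosing such a row in every block shows that at most $4n'\eta\sqrt k\le n'/4$ voters are deleted. Since $n'$ is at least a constant times $k^2\ln M/\ln k$, this proves (ii).\qed
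\end{proof}

\paragraph{The norm.}
The framework of~\cite{fhm} allows any norm. Theorem~\ref{thm:main} does not extend that far, even in the plane and without guards.

\begin{proposition}
For every even $n$, there is an unguarded system of weight $1$ in $\R^2$ that satisfies Assumption~\ref{as} for the maximum norm, with $L=M=1$ and $h=0$, such that $\Traj_0(S)\sqsubseteq_\eta\Traj_\eta(S[r])$ requires at least $(1/2-\eta)n$ processes.
\end{proposition}
\begin{proof}
Let $t=1/(2n)$, $\Omega=\{x:|x_1-x_2|\le t\}$ and $\Theta=\{0\}$. The maps $a(x)=(x_1,x_1+t)$ and $b(x)=(x_2+t,x_2)$ are nonexpansive for the maximum norm, and they move points of $\Omega$ by at most $1/n$. Let half of the processes perform $a$ once, and the other half $b$ once. Alternating $a$ and $b$ reaches a state of norm $nt=1/2$. But both maps are idempotent, so a subsystem with $s$ processes stays within $s/n$ of the origin.\qed
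\end{proof}

\section{Conclusion}

For processes with bounded total influence on a shared Euclidean state, and under Assumption~\ref{as}, the size of the model needed for verification is governed by the precision and not by the number of processes or the dimension. A subsystem with $\tilde O(\eta^{-4})$ processes reproduces all trajectories, and $\exp(\tilde O(\eta^{-2}))$ executions cover them. Both exponents are optimal in the worst case. The argument handles guards and temporal properties, and it needs no independence relation.

Several questions remain. Our constants are large, and we have not evaluated the method experimentally. Algorithm~\ref{alg} explores more executions than Corollary~\ref{cor:cover} shows to be sufficient, and its guarantee is probabilistic. It would be useful to have a deterministic construction that attains the smaller number. It would also be interesting to combine sampling with $\varepsilon$-independence, so that large, nearly commuting steps are not charged to the budget.

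\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:chain}}

All norms in this proof are maximum norms, and $\gamma_k=2^{-k}$.

\paragraph{Entropy of the convex hull.}
Fix $\gamma\in[\sqrt\theta/2,1]$, and let $K=O(\lambda)$ be the least integer with $\gamma_K\le\gamma/4$. For $k\in[K]$ let $P_k$ be a smallest $\gamma_k$-net of $\Psi$, and let $P_0=\{0\}$. Put
\[Q_k=\{p-p':p\in P_k,\ p'\in P_{k-1},\ \|p-p'\|\le3\gamma_k\}.\]
Then $\ln|Q_k|\le2H/\gamma_k^2$. By telescoping, every point of $\Psi$ is within $\gamma/4$ of $Q_1+\dots+Q_K$. So every point of $\conv\Psi$ is within $\gamma/4$ of $\conv Q_1+\dots+\conv Q_K$.

Given a point of $\conv Q_k$, sample elements of $Q_k$ independently according to its convex coefficients. Apply Hoeffding's inequality in each of the $\nu$ coordinates. This shows that the point is within $\gamma/(4K)$ of an average of $O(K^2\lambda\gamma_k^2/\gamma^2)$ elements of $Q_k$. The logarithm of the number of such averages is $O(K^2\lambda H/\gamma^2)$. Summing over $k$ gives a cover by balls of radius $\gamma/2$, and hence
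\[\ln N(\conv\Psi,\gamma)=O(\lambda^4H/\gamma^2).\]

\paragraph{Chaining.}
Let $Z=\sum_iZ_i$. Take smallest $\gamma_k$-nets of $\conv\Psi$, beginning with $\{0\}$ and ending at the first $k$ with $\gamma_k\le\sqrt\theta$. Write $Z(\psi)$ as a telescoping sum along the nearest net points. The remainder is at most $\sum_i4\omega_i\sqrt\theta\le8\sqrt\theta$.

At level $k$ there are $\exp(O(\lambda^4H/\gamma_k^2))$ possible links, each of length at most $3\gamma_k$. Since $\sum_i\omega_i^2\le2\theta$, Hoeffding's lemma shows that the increment of $Z$ along a link is subgaussian with parameter $O(\gamma_k\sqrt\theta)$. The expected maximum of $q$ absolute values of subgaussian variables with parameter $v$ is at most $v\sqrt{2\ln(2q)}$. So each level contributes $O(\lambda^2\sqrt{H\theta})$ in expectation. There are $O(\lambda)$ levels, and therefore $\E\sup|Z|=O(\lambda^3\sqrt{H\theta})$.

Finally, changing $Z_i$ changes $\sup|Z|$ by at most $8b\omega_i$. By the bounded differences inequality~\cite{blm}, $\sup|Z|\le\E\sup|Z|+8b\sqrt{\theta t}$ with probability at least $1-e^{-t}$.\qed

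\end{document}
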